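# A Short Proof of the Chow–Tsitsiklis Lower Bounds for Dynamic Programming

Claude

*Autonomous unpublished manuscript*

Chow and Tsitsiklis proved three lower bounds on the number of function values that a deterministic algorithm needs to approximate the solution of a discounted Bellman equation with Lipschitz data on the unit cube. We derive all three from one short lemma, whose proof averages the Bellman inequality and then compares two volumes. The bounds hold for discount factors of at least 1/2 and for errors below an explicit threshold, with constants that do not depend on the dimension. The two bounds under a mixing condition hold for every positive Lipschitz constant and every mixing constant in (0, 1). The bound without mixing holds for every Lipschitz constant of at least 42.

## 1. Introduction

The optimal cost of a discounted stochastic control problem with state space $S=[0,1]^n$ and control space $U=[0,1]^m$ is the solution $J^*$ of Bellman's equation

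$$J^*(x)=\min_{u\in U}\left[g(x,u)+\alpha\int_S J^*(y)P(y|x,u)\,dy\right],\qquad x\in S. \tag{1.1}$$

Here $g$ is the cost per stage, $P$ is the transition density, and $\alpha\in(0,1)$ is the discount factor. Suppose that $g$ and $P$ are Lipschitz continuous and that a deterministic algorithm must find $J^*$ to within $\varepsilon$. Chow and Tsitsiklis (1989) showed that the number of values of $g$ and $P$ it must request is at least of order $((1-\alpha)\varepsilon)^{-(2n+m)}$, even under a mixing condition. They also showed that, for suitable constants in the assumptions, $1-\alpha$ can be replaced by $(1-\alpha)^2$ if mixing is not assumed or if the process may terminate. These bounds match those attained by discretization (Whitt, 1978; Chow and Tsitsiklis, 1991).

Their proof, the only earlier one that we know of, divides the domain of $P$ into cells, selects unsampled cells by a counting argument, and places positive and negative bumps on them. It then builds a policy that exploits the bumps and estimates its cost over time. These steps are carried out in one way with mixing and in another way without it.

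The proof given here needs no cells and no policy. The perturbation is given by one formula involving the distance to the sampled points. Since a minimum over controls is at most the average over controls, there is no need to find a good control. Since we integrate against an invariant density, there is no need to follow the process over time. The same argument serves in all three cases.

The tools are standard. Distance functions and volume estimates are the usual route to lower bounds for integrating Lipschitz functions (Sukharev, 1979; Hinrichs *et al.*, 2014; Novak, 2019). Subtracting two Bellman equations and integrating against a stationary or occupation measure is familiar from the perturbation theory of Markov chains (Schweitzer, 1968; Kakade and Langford, 2002; Cao and Guo, 2004). The two-instance adversary argument is the one used by Chow and Tsitsiklis, and our unperturbed instances are adapted from theirs. What we contribute is the combination of these ideas in Lemma 3.1.

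Section 2 fixes the assumptions and the model of computation. Section 3 proves the lemma and the three theorems. Section 4 compares the argument with the original one and mentions related work.

## 2. Problem Definition

Let $n\ge1$, $m\ge0$, and $d=2n+m$. We write $z=(y,x,u)$ for a point of $Z=S\times S\times U=[0,1]^d$. Distances and Lipschitz constants always refer to the maximum norm. Fix $K>0$ and $\rho\in(0,1)$. The assumptions are those of Chow and Tsitsiklis (1989), with the same numbering.

**Assumption 2.1.** The functions $P:Z\to\mathbb R$ and $g:S\times U\to\mathbb R$ are $K$-Lipschitz, with $P\ge0$ and $|g|\le K$.

**Assumption 2.2.** $\int_S P(y|x,u)\,dy=1$ for all $x,u$.

### Further Assumptions

The next assumption is the mixing condition. The one after it relaxes Assumption 2.2 so that the process may terminate.

**Assumption 2.3.** $\int_S\min_{x,u}P(y|x,u)\,dy\ge\rho$.

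**Assumption 2.4.** $\int_S P(y|x,u)\,dy\le1$ for all $x,u$.

A pair $(P,g)$ is *admissible* for the problem

(a) $\mathcal P_{\rm mix}$ if it satisfies Assumptions 2.1, 2.2, and 2.3;

(b) $\mathcal P_{\rm prob}$ if it satisfies Assumptions 2.1 and 2.2;

(c) $\mathcal P_{\rm sub}$ if it satisfies Assumptions 2.1, 2.3, and 2.4.

In each case the right-hand side of Eq. (1.1) defines an $\alpha$-contraction on the continuous functions on $S$, so the equation has exactly one continuous solution $J^*$.

### Model of Computation

An algorithm is given $\alpha$ and $\varepsilon$. A query at $(y,x,u)\in Z$ returns $P(y|x,u)$ and $g(x,u)$. Algorithms are deterministic and adaptive: each query, the decision to stop, and the output are determined by the answers received so far. An algorithm is *correct* for a problem if its output $J$ satisfies $\|J-J^*\|_\infty\le\varepsilon$ for every admissible pair. The representation of $J$ plays no role.

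Let $\mathbf C_{\rm mix}(\alpha,\varepsilon)$, $\mathbf C_{\rm prob}(\alpha,\varepsilon)$, and $\mathbf C_{\rm sub}(\alpha,\varepsilon)$ be the smallest worst-case numbers of queries of correct algorithms for the three problems. Theorems 3.1–3.3 of Chow and Tsitsiklis (1989) assert that

$$\mathbf C_{\rm mix}=\Omega\left(\frac1{((1-\alpha)\varepsilon)^{d}}\right),\qquad \mathbf C_{\rm prob},\ \mathbf C_{\rm sub}=\Omega\left(\frac1{((1-\alpha)^2\varepsilon)^{d}}\right). \tag{2.1}$$

The bound for $\mathbf C_{\rm mix}$ is stated there for all $K$ and $\rho$, the bound for $\mathbf C_{\rm prob}$ for some $K$, and the bound for $\mathbf C_{\rm sub}$ for some $K$ and $\rho$. A remark extends the last of these to all $K$ and $\rho$. The symbol $\Omega$ denotes a lower bound for all small $\varepsilon$ and all $\alpha$ near 1, with constants and thresholds depending only on $n,m,K,\rho$. The matching upper bounds are quoted there from other work and are not reproved here.

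## 3. Lower Bounds

We run an algorithm on a pair $(P,g)$ that does not depend on the control. We then replace $P$ by $P-\varphi b$, where $b$ is fixed in advance and $\varphi$ vanishes at every query. When total probability has to be preserved, we take $b$ odd and $\varphi$ even under the reflection

$$\bar y=(1-y_1,y_2,\dots,y_n).$$

Accordingly, we call $\varphi:Z\to[0,1]$ a *weight* if it is 1-Lipschitz and $\varphi(\bar y,x,u)=\varphi(y,x,u)$ everywhere. The constants 0 and 1 are weights.

**LEMMA 3.1.** *Consider any one of the three problems, with query complexity $\mathbf C$. Let $\alpha\in[1/2,1)$ and $\Gamma>0$. Suppose that $P(y|x)$, $g(x)$, $b(y,x)$, and $\pi(x)$ are continuous functions with the following properties.*

(a) *The pair $(P-\varphi b,\,g)$ is admissible for every weight $\varphi$.*

(b) *The function $\pi$ is a probability density on $S$, and $\int_S\pi(x)P(y|x)\,dx=\pi(y)$ for all $y$.*

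(c) *With $J^*$ the solution of Eq. (1.1) for $(P,g)$, the function*

$$w(y,x)=\pi(x)\,b(y,x)\,J^*(y)$$

*is nonnegative everywhere, and is at least $\Gamma$ when $x_1,y_1\ge3/4$.*

*Then, for $0<\varepsilon\le\Gamma/256$,*

$$\mathbf C(\alpha,\varepsilon)\ge\frac1{64}\left(\frac{\Gamma}{512(1-\alpha)\varepsilon}\right)^{d}.$$

*Proof.* Suppose that a correct algorithm makes $N$ queries on $(P,g)$. Let $X$ consist of the queried points $(y,x,u)$ and their reflections $(\bar y,x,u)$, so that $|X|\le2N$. Set

$$\delta=\frac{256(1-\alpha)\varepsilon}{\Gamma}\le1-\alpha,\qquad \varphi(z)=\min\{\delta,\operatorname{dist}(z,X)\},$$

with $\varphi\equiv\delta$ if $X$ is empty. The reflection is an isometry that preserves $X$, so $\varphi$ is a weight. Let $\hat J$ be the solution of Eq. (1.1) for the admissible pair $(P-\varphi b,g)$.

Since $\varphi$ vanishes on $X$, the algorithm receives the same answers on both pairs, query after query, and returns the same output. Hence $D=J^*-\hat J$ satisfies $|D|\le2\varepsilon$.

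For every $x$ and every $u$, Eq. (1.1) gives

$$\begin{aligned}
J^*(x)&=g(x)+\alpha\int_S J^*(y)P(y|x)\,dy,\\
\hat J(x)&\le g(x)+\alpha\int_S\hat J(y)\,[P(y|x)-\varphi(y,x,u)b(y,x)]\,dy.
\end{aligned}$$

Subtract the second line from the first, multiply by $\pi(x)$, and integrate over $(x,u)\in S\times U$. By (b),

$$\int_S\pi D\ \ge\ \alpha\int_S\pi D+\alpha\int_Z\pi(x)\varphi(z)b(y,x)\hat J(y)\,dz.$$

Substituting $\hat J=J^*-D$ and rearranging, we get

$$\int_Z\varphi w\ \le\ \frac{1-\alpha}{\alpha}\int_S\pi D+\int_Z\pi(x)\varphi(z)b(y,x)D(y)\,dz. \tag{3.1}$$

By (a), both $P$ and $P-b$ are nonnegative with integral at most 1 in $y$, so $\int_S|b(y,x)|\,dy\le2$. Using also $\alpha\ge1/2$, $|D|\le2\varepsilon$, and $\varphi\le\delta\le1-\alpha$, we obtain

$$\int_Z\varphi w\ \le\ 4(1-\alpha)\varepsilon+4\delta\varepsilon\ \le\ 8(1-\alpha)\varepsilon=\frac{\Gamma\delta}{32}. \tag{3.2}$$

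The box $Q=\{z\in Z: x_1,y_1\ge3/4\}$ has volume $1/16$. By (c), the integrand $\varphi w$ is nonnegative, and it is at least $\Gamma\delta$ at each point of $Q$ whose distance from $X$ is at least $\delta$. By Eq. (3.2), such points have total volume at most $1/32$. The rest of $Q$ therefore has volume at least $1/32$, and it is covered by the cubes of side $2\delta$ centered at the points of $X$. Thus $2N(2\delta)^d\ge1/32$, which is the claimed bound. Q.E.D.

It remains to choose $P$, $g$, $b$, and $\pi$ for each problem. Put

$$\kappa=\min\{K/3,\ 1-\rho\}.$$

**THEOREM 3.1** (with mixing). *Let $K>0$ and $\rho\in(0,1)$. For $1/2\le\alpha<1$ and $0<\varepsilon\le\kappa^2/1024$,*

$$\mathbf C_{\rm mix}(\alpha,\varepsilon)\ge\frac1{64}\left(\frac{\kappa^2}{2048(1-\alpha)\varepsilon}\right)^{2n+m}.$$

*Proof.* Take

$$P=1,\qquad \pi=1,\qquad g(x)=\kappa(2x_1-1),\qquad b(y,x)=g(y).$$

The function $g$ is bounded by $\kappa$ in absolute value and is $2\kappa$-Lipschitz. For any weight $\varphi$, the kernel $1-\varphi b$ is therefore $3\kappa$-Lipschitz and at least $1-\kappa\ge\rho$. Its integral in $y$ is 1, because $\varphi b$ changes sign under $y\mapsto\bar y$. This proves (a), and (b) is immediate.

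Since $\int_S g=0$, we have $J^*=g$. Hence $w=\kappa^2(2y_1-1)^2$, and Lemma 3.1 applies with $\Gamma=\kappa^2/4$. Q.E.D.

In the other two problems, $w$ can be made of order $1/(1-\alpha)$. This accounts for the second factor of $1-\alpha$ in Eq. (2.1).

**THEOREM 3.2** (without mixing). *Let $K\ge42$. For $1/2\le\alpha<1$ and $0<\varepsilon\le1/256$,*

$$\mathbf C_{\rm prob}(\alpha,\varepsilon)\ge\frac1{64}\left(\frac{1}{512(1-\alpha)^2\varepsilon}\right)^{2n+m}.$$

*Proof.* Let

$$f(y)=\max\{0,\,18y_1-12\},\qquad \theta(x)=\min\{1,\,\max\{0,\,3x_1-1\}\}.$$

Then $f$ is an 18-Lipschitz probability density, at most 6, that vanishes for $y_1\le2/3$. The function $\theta$ is 3-Lipschitz, equals 0 for $x_1\le1/3$, and equals 1 for $x_1\ge2/3$. Take

$$\begin{aligned}
P(y|x)&=\theta(x)f(y)+(1-\theta(x))f(\bar y), &\qquad \pi&=f,\\
b(y,x)&=\theta(x)\,[f(y)-f(\bar y)], & g&=2\theta-1.
\end{aligned}$$

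The function $g$ is 6-Lipschitz and $|g|\le1$. For any weight $\varphi$,

$$P-\varphi b=t\,f(y)+(1-t)f(\bar y),\qquad\text{where } t=\theta(x)(1-\varphi(z)).$$

The function $t$ is 4-Lipschitz with values in $[0,1]$, and $|f(y)-f(\bar y)|\le6$. So this kernel is nonnegative, with Lipschitz constant at most $18+4\cdot6=42$. Its integral in $y$ is 1, because that of $P$ is 1 and $\varphi b$ changes sign under $y\mapsto\bar y$. This proves (a). Property (b) holds because $P(\cdot|x)=f$ whenever $f(x)>0$.

We have $g(y)=1$ where $f(y)>0$, and $g(y)=-1$ where $f(\bar y)>0$. It follows that

$$\int_S g(y)P(y|x)\,dy=\theta(x)-(1-\theta(x))=g(x),$$

so $J^*=g/(1-\alpha)$. Since $f\theta=f$, this gives

$$w(y,x)=\frac{f(x)\,[f(y)+f(\bar y)]}{1-\alpha}.$$

As $f(x)\ge1$ for $x_1\ge3/4$, Lemma 3.1 applies with $\Gamma=1/(1-\alpha)$. Q.E.D.

**THEOREM 3.3** (with mixing and termination). *Let $K>0$ and $\rho\in(0,1)$. For $1/2\le\alpha<1$ and $0<\varepsilon\le\kappa^2/256$,*

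$$\mathbf C_{\rm sub}(\alpha,\varepsilon)\ge\frac1{64}\left(\frac{\kappa^2}{512(1-\alpha)^2\varepsilon}\right)^{2n+m}.$$

*Proof.* Take $P=\pi=1$ and $g=b=\kappa$. For any weight $\varphi$, the kernel $1-\kappa\varphi$ is $\kappa$-Lipschitz with values in $[\rho,1]$. This proves (a), and (b) is immediate. Here $J^*=\kappa/(1-\alpha)$, so Lemma 3.1 applies with $\Gamma=w=\kappa^2/(1-\alpha)$. Q.E.D.

The three theorems together establish Eq. (2.1).

### Remarks

1. Chow and Tsitsiklis observe that their bounds persist when the error is measured in $L_p$, $1\le p<\infty$. The present proof gives this too. Correctness then implies $\|D\|_1\le2\varepsilon$. In all three constructions $\pi\le6$ and $|b|\le6$, so the right-hand side of Eq. (3.1) is at most $24(1-\alpha)\varepsilon+12\delta\varepsilon$. For $\delta\le1-\alpha$ this is less than $8(1-\alpha)\cdot5\varepsilon$. The theorems therefore hold for the $L_p$ error with $\varepsilon$ replaced by $5\varepsilon$ in the thresholds, in the bounds, and in the definition of $\delta$.

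2. As they also point out, Theorem 3.2 requires some restriction on $K$. If $K<1$, every $K$-Lipschitz probability density on $S$ is at least $1-K$. Mixing is then automatic, and the smaller upper bound for $\mathcal P_{\rm mix}$ applies. We have not tried to optimize the value 42 or the other constants.

## 4. Discussion

The argument is shorter than that of Chow and Tsitsiklis (1989) for three reasons.

(a) They preserve total probability by selecting equally many unsampled "low" and "high" cells for each chosen state and control. Here it is preserved by adding the reflections of the queries to $X$, at the price of a factor of 2.

(b) They find a poorly sampled control at each of many states and assemble these controls into a policy. Here the Bellman inequality is integrated over all controls, and only a volume estimate in $Z$ is needed.

(c) They show that the perturbed process keeps visiting those states, and sum the effect by value iteration in one theorem and by an absorption estimate in another. Here only the unperturbed process is examined, and its invariant density is explicit. All that we use about $\hat J$ is the Bellman inequality and the bound $|J^*-\hat J|\le2\varepsilon$, which the correctness of the algorithm supplies.

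The original bounds are stated for fixed dimension. The constants in their proof decrease exponentially with $n$ before being raised to the power $2n+m$, and the Lipschitz constant in their Theorem 3.2 depends on $n$. The constants above involve neither $n$ nor $m$. Theorems 3.1–3.3 thus also show that, for fixed $K$, $\rho$, and $\alpha$ in the stated ranges and a fixed, sufficiently small $\varepsilon$, the number of queries grows at least exponentially with the dimension.

For $m=0$, Eq. (1.1) is a Fredholm equation of the second kind, whose complexity was studied earlier by Emel'yanov and Il'in (1967) and Werschulz (1985). The proofs above include this case.

Like the original theorems, ours concern deterministic algorithms. Randomized algorithms are considered by Rust (1997) and Bray (2022). Belomestny (2026) gives upper and lower bounds in a different model, in which the value at one state is estimated from simulated transitions.
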